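# Conditional lower bounds for online negative-cycle problems with floating-point and fractional lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the negative cycle problem when arcs arrive one at a time. Detection takes almost linear total time if the lengths are polynomially bounded integers. We consider lengths that still have $O(\log m)$ bits but are floating-point numbers or fractions.

Our main result concerns word RAM algorithms that keep some feasible labeling, in any representation, and compare two labels on request. They may be deterministic, or Las Vegas against an adaptive adversary. Under the online matrix-vector conjecture, they need $m^{4/3-o(1)}$ time for $m$ operations. For floating-point lengths we also give a reduction from $k$-clique, which yields the exponent $3/2$ for combinatorial algorithms under the combinatorial clique hypothesis. For algorithms that only detect the cycle we give a reduction from a reachability search problem. We do not derive the hardness of that problem from a standard conjecture.

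**Key words.** negative cycles – difference constraints – online algorithms – conditional lower bounds

## 1. Introduction

In the *online negative cycle problem*, the arcs of a network arrive one at a time and a negative cycle must be reported as soon as one exists. Equivalently, one must track the feasibility of a growing system of difference constraints [7, 14].

Cherkassky and Goldberg [6] compare cycle detection strategies for a fixed network by two criteria: whether a cycle of parent pointers is found as soon as it forms, and whether the cost of looking for it can be amortized. They also find that real lengths are much more difficult to analyze than integral ones. We ask whether immediate detection at low amortized cost is possible when the network itself grows, and whether the kind of lengths matters.

Let $n$ and $m$ be the numbers of vertices and arcs. For arbitrary lengths, the best bound we know is $O(m(m+n\log n))$, obtained by repairing a feasible labeling with one run of Dijkstra's algorithm per insertion [7, 14]; see also [10]. Two neighboring problems now have almost linear algorithms.

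- Chen et al. [5] solve the online problem deterministically in $m^{1+o(1)}$ time for polynomially bounded integral lengths.
- Hair et al. [8] solve the static problem for real lengths by a randomized algorithm with $m^{1+o(1)}$ arithmetic operations. By binary search, this also locates the first negative cycle in an insertion sequence known in advance.

It is natural to hope for a common extension. We give evidence against this hope for exact computation on the word RAM.

Call an online algorithm *certifying* if it can also tell which of two vertices has the larger label in a feasible labeling of its own choice. The labeling need not consist of distances and need not be stored. This is the weighted analog of maintaining a topological order. Figure 1 summarizes our results.

| Algorithm | Lengths | Total time | Consequence |
|---|---|---|---|
| stores its labels | floating-point | $o(m^2)$ | impossible (Theorem 1) |
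| certifying | floating-point or fractional | $O(m^{4/3-\epsilon})$ | the OMv conjecture and the $k$-cycle hypothesis both fail (Theorems 2, 3) |
| certifying | floating-point, exponents at most $m^\beta$, $0<\beta\le 1/3$ | $O(m^{1+\beta-\epsilon})$ | the OMv conjecture fails (Theorem 2) |
| certifying | floating-point | $O(m^{\alpha})$, $\alpha\ge1$ | $k$-clique in $O(n^{\alpha(2k/3+1)})$ time for odd $k$ (Theorem 4) |
| detection only | floating-point | $m^{1+o(1)}$ | the missing pair problem in almost linear time (Theorem 5) |

**Fig. 1.** Summary of results. Certifying algorithms are deterministic, or Las Vegas against an adaptive adversary

The third row concerns the factor $\log C$ in the running time of scaling algorithms, where $C$ is the biggest absolute value of an integral length. It shows that, under OMv and for $\log C$ up to $m^{1/3}$, a certifying algorithm must pay essentially this factor even if each length is described by a single word.

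Known lower bounds for incremental shortest paths [15, 16] concern exact distances. They pose a sequence of queries to a fixed graph and hide the arcs of an old query by making those of the next query shorter. We use this device too, but it does not suffice here. An algorithm that only has to stay feasible can pick whatever labeling is most convenient. Moreover, an arc that forces two labels apart does so forever, and this spoils the graph for later queries.

Our reduction joins many graphs in a ring and forces two labels apart in *at least one* of them. We find out which graph the algorithm chose and forbid that choice. Repeating this makes the algorithm answer a query in every graph, while only its last choice is spoiled. We replace that one graph and start again at a smaller scale of lengths. Steering a dynamic algorithm by its own output also underlies the lower bounds of Bernstein et al. [4] for other problems.

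Two limitations should be stated at the outset. First, the bounds from standard conjectures need both label comparisons and an adaptive adversary. Second, they are word RAM bounds. They do not exclude an algorithm that performs $m^{1+o(1)}$ unit-cost operations on very long numbers.

Section 2 gives definitions. Section 3 treats algorithms that store their labels. Section 4 constructs the ring networks. Section 5 applies them to certifying algorithms, and Section 6 to algorithms that only detect. Section 7 contains concluding remarks.

## 2. Definitions and notation

A *network* is a directed graph with a length function $\ell$. A labeling $d:V\to\mathbf R$ is *feasible* if
$$\ell(v,w)+d(v)-d(w)\ge 0$$
for every arc $(v,w)$. A feasible labeling exists if and only if there is no negative cycle.

To *tie $w$ to $v$ with offset $x$* is to insert $(v,w)$ with length $x$ and $(w,v)$ with length $-x$. After this, every feasible labeling satisfies $d(w)=d(v)+x$.

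A *detection algorithm* starts with the empty network and receives arcs one at a time. Vertices are created when first mentioned. After each insertion the algorithm says whether there is a negative cycle, and the sequence ends if there is.

A *certifying algorithm* also answers *comparisons* of the form "is $d(v)>d(w)$?". All answers given between two consecutive insertions must agree with one feasible labeling of the current network. The labeling may change arbitrarily at each insertion.

From now on $m$ is an upper bound, known to the algorithm, on the number of *operations*, that is, insertions and comparisons. Unless stated otherwise, algorithms run on a RAM with words of $O(\log m)$ bits. They may be randomized but may not err, and time bounds are in expectation. For a certifying algorithm the bound must hold even if the operations depend on its earlier answers. This is automatic for a deterministic algorithm. The notation $\tilde O$ hides polylogarithmic factors.

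A *floating-point length* is a number $j2^e$ given by integers $j,e$ with $|j|\le m$ and $0\le e\le m$. A *fractional length* is a quotient of two integers of $O(\log m)$ bits. In both cases the length of a cycle is the exact sum of its arc lengths.

The *size* of a graph is its number of vertices plus its number of arcs. Our reductions are unconditional. They become lower bounds under the following hypotheses.

- **OMv conjecture** [9]. An algorithm receives an $n\times n$ Boolean matrix $M$ and then $n$ vectors. It must output the Boolean product $Mv$ before seeing the next vector. For no $\epsilon>0$ can this be done in $O(n^{3-\epsilon})$ total time with error probability at most $1/3$.
- **$k$-cycle hypothesis** [3, 12]. For every $\epsilon>0$ there is a $k$ such that no randomized algorithm detects a directed cycle of $k$ arcs in a graph of size $g$ in $O(g^{2-\epsilon})$ time.
- **Combinatorial clique hypothesis** (see [12]). For no $k\ge3$ and $\epsilon>0$ does a combinatorial algorithm detect a $k$-clique in an $n$-vertex graph in $O(n^{k-\epsilon})$ time. As usual, "combinatorial" is informal and excludes fast matrix multiplication.

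## 3. Stored labels

The algorithms of [7, 14] store a feasible labeling, one number per vertex. The following simple observation shows that they are nearly optimal among such algorithms on sparse networks. It is the reason we allow implicit labelings in the rest of the paper.

**Theorem 1.** *For every algorithm that stores a feasible labeling, there is a sequence of $m$ insertions with floating-point lengths, creating no negative cycle, on which the expected number of label changes is $\Omega(m^2)$.*

*Proof.* Let $k=\lfloor m/8\rfloor$. Take vertices $u$ and $v$, and tie $k$ new vertices to each of them with offset zero. Choose $x_1,\dots,x_k$ independently and uniformly from $\{0,2\}$, and let $r_0=u$.

At step $j$, tie a new vertex $r_j$ to $r_{j-1}$ with offset $x_j4^{k-j}$. Then insert $(v,r_j)$ with length $0$ and $(r_j,v)$ with length $4^{k-j}$. This confines $d(v)-d(u)$ to the interval
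$$I_j=\sum_{i\le j}x_i4^{k-i}+[0,4^{k-j}].$$
The intervals are nested, so a feasible labeling always exists.

The two possibilities for $I_j$ are disjoint. Hence, with probability at least $1/2$, step $j$ changes $d(u)$ or $d(v)$, and with it $k$ other labels. The expected number of changes is at least $k^2/2$, and some fixed choice of the $x_j$ attains this bound. □

## 4. Ring networks

A *block* is a directed graph. A *query* to a block is a pair $(A,B)$ of sets of its vertices. The query is a *hit* if some vertex of $A$ reaches some vertex of $B$, and a *miss* otherwise.

We are given $L\ge2$ blocks $\Gamma_1,\dots,\Gamma_L$, each of size at most $g$. There are at most $K$ *rounds*. Each round brings one query to every block, with $|A|+|B|\le t$.

### 4.1. Construction

Fix positive numbers $\delta_1,\dots,\delta_K$ such that
$$\delta_{i-1}\ge 2L\,\delta_i\qquad(1<i\le K).\tag{1}$$

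The network has vertices $z_0,\dots,z_L$ and a *return arc* $(z_L,z_0)$ of length $-\delta_K$. The part between $z_{p-1}$ and $z_p$ is *section $p$*. It contains a *current copy* of $\Gamma_p$. All arcs inside a copy have length zero.

In round $i$, section $p$ has an *entry* $a_p^i$, an *exit* $b_p^i$, and an *offset* $w_p^i$. Initially
$$a_p^1=z_{p-1},\qquad b_p^1=z_p,\qquad w_p^1=0.$$
There are also *reference vertices* $r_p^i$ for $0\le p\le L$. We set $r_p^1=z_0$ for all $p$, and $r_0^i=r_L^i=z_0$ for all $i$.

Round $i$ consists of three steps.

1. **Posing the queries.** For each $p$, let $(A,B)$ be the query to $\Gamma_p$. Insert zero-length arcs from $a_p^i$ to the vertices of $A$ in the current copy, and from the vertices of $B$ in that copy to $b_p^i$.

2. **Bypassing.** For some sections $p$, insert a zero-length *bypass* $(a_p^i,b_p^i)$. A section is *open* if its query in this round is a miss and it has not been bypassed in this round.

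3. **Closing.** If another round is to follow, select an open section $q$. Insert a fresh copy of $\Gamma_q$ and make it the current copy. Let
$$c_q=(L-1)\delta_i,\qquad c_p=-\delta_i\quad(p\ne q).$$
For each $p$, create $a_p^{i+1}$ and $b_p^{i+1}$. Insert the arcs $(a_p^i,a_p^{i+1})$ and $(b_p^{i+1},b_p^i)$, both of length $c_p$, and set $w_p^{i+1}=w_p^i+c_p$. For $0<p<L$, tie a new vertex $r_p^{i+1}$ to $r_p^i$ with offset $2(c_1+\dots+c_p)$.

Sections 5 and 6 specify how the bypasses and the section $q$ are chosen.

The $c_p$ sum to zero. Therefore, in every round $i$ and for every feasible labeling $d$,
$$\sum_{p=1}^L w_p^i=0,\qquad d(r_p^i)=d(z_0)+2\sum_{h\le p}w_h^i\quad(0\le p\le L).\tag{2}$$

A path through section $p$ starts at $z_{p-1}$ and follows the chain of entries to some $a_p^j$. It then crosses one copy or one bypass to some $b_p^k$, and follows the chain of exits to $z_p$. We call $(j,k)$ the *type* of the path. Its length is $w_p^j+w_p^k$. In round $i$, a section is open exactly when it has no path of type $(i,i)$.

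### 4.2. Properties

The first lemma says that the arcs of earlier rounds do not interfere with the current round.

**Lemma 1.** *During round $i$, every path through section $p$ whose type is not $(i,i)$ has length at least $2w_p^i+\delta_{i-1}$.*

*Proof.* We use induction on $i$. In round 1 there are no such paths. Assume the claim for round $i$, and let $q$ be the section selected when that round is closed. Consider a path of type $(j,k)\ne(i+1,i+1)$ through section $p$ in round $i+1$.

Suppose first that exactly one of $j,k$ equals $i+1$, say $j\le i$ and $k=i+1$. The path crosses a copy that was current in both round $j$ and round $i+1$. So $p$ was selected in none of the rounds $j,\dots,i$, and its offset decreased in each of them. Thus $w_p^j\ge w_p^{i+1}+\delta_i$, as required. The case $j=i+1$, $k\le i$ is symmetric.

Now suppose that $j,k\le i$. Then the path already existed when round $i$ was closed. If $p\ne q$, the induction hypothesis shows that its length is at least
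$$2w_p^i=2w_p^{i+1}+2\delta_i.$$
If $p=q$, its type is not $(i,i)$, because $q$ was open. Hence $i>1$. By the induction hypothesis and (1), its length is at least
$$2w_q^i+\delta_{i-1}\ \ge\ 2w_q^i+2L\delta_i\ =\ 2w_q^{i+1}+2\delta_i.$$
□

**Lemma 2.** *Once the queries of a round have been posed, and until the round is closed, the network has a negative cycle if and only if no section is open. Closing a round creates no negative cycle.*

*Proof.* The ties between reference vertices form a tree attached to the rest of the network only at $z_0$. So a simple cycle either consists of one tie, or lies inside one copy, or consists of the return arc and a path through every section. Cycles of the first two kinds have length zero.

Let $i$ be the current round. If no section is open, take a path of type $(i,i)$ through each section. By (2), the resulting cycle has length $-\delta_K<0$.

Suppose that some section is open, and consider a cycle of the third kind. Its path through the open section is not of type $(i,i)$, so $i>1$. By Lemma 1 and (2), the cycle has length at least $\delta_{i-1}-\delta_K>0$.

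When a round is closed, the new entries have no outgoing arcs, the new exits have no incoming arcs, and the fresh copy is isolated. The only new simple cycles are of the first two kinds. □

Next we show that any feasible labeling points to an open section.

**Lemma 3.** *If some section is open, then an open section can be found with $\lceil\log_2L\rceil$ comparisons in any feasible labeling $d$.*

*Proof.* Let $i$ be the current round, and let $f(p)=d(z_p)-d(r_p^i)$. One comparison decides whether $f(p)>0$. We have $f(0)=0$, and feasibility of the return arc gives
$$f(L)=d(z_L)-d(z_0)\ge\delta_K>0.$$
Binary search therefore finds a $p$ with $f(p-1)\le0<f(p)$. By (2),
$$d(z_p)-d(z_{p-1})>2w_p^i.$$
Since $d$ is feasible, there is no path of length $2w_p^i$ from $z_{p-1}$ to $z_p$. Thus section $p$ has no path of type $(i,i)$ and is open. □

### 4.3. Representing the lengths

Every length in the network has the form $j\delta_i$, where $j$ is an integer with $|j|\le2L$. Only $O(KL)$ lengths are nonzero.

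For floating-point lengths, let $c=\lceil\log_2 2L\rceil$ and $\delta_i=2^{(K-i)c}$. Then (1) holds, and all exponents are at most $Kc$.

For fractional lengths we use the familiar fact that a sum of fractions with distinct prime denominators can be exponentially small; compare [11]. Choose distinct primes $P_1,\dots,P_K>2L$ of magnitude $\tilde O(K+L)$. Let $\delta_i=1/(P_1\cdots P_i)$, so that (1) holds.

For $h\le i$, let $y_{ih}\in\{1,\dots,P_h-1\}$ be the inverse of $P_1\cdots P_i/P_h$ modulo $P_h$. By the Chinese remainder theorem,
$$\delta_i=\sum_{h\le i}\frac{y_{ih}}{P_h}-N_i$$
for an integer $N_i$ with $0\le N_i\le i$. All the $y_{ih}$ can be computed in $\tilde O(K^2)$ time by updating the products modulo each prime. Since $\delta_i<1/4$, we obtain $N_i$ by evaluating the sum to within $1/4$ and rounding.

We replace an arc of nonzero length $j\delta_i$ by a path through new vertices, with arc lengths
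$$jy_{i1}/P_1,\ \dots,\ jy_{ii}/P_i,\ -jN_i.$$
These fractions have $O(\log(KL))$ bits. Lemmas 1–3 are unaffected, and the number of arcs grows by $O(K^2L)$.

## 5. Certifying algorithms

The next lemma is the key to our lower bounds. It extracts the answers to $L$ queries at the price of inserting one block.

**Lemma 4.** *Given a certifying algorithm, there is a procedure that processes the rounds online. For each round it correctly reports either that all queries are misses or that some query is a hit. In the latter case it stops. With floating-point lengths it uses*
$$m=O\big((L+K)g+KL(t+\log L)\big)$$
*operations, and with fractional lengths it uses $O(K^2L)$ more. Apart from the calls to the algorithm, it runs in $\tilde O(m)$ time.*

*Proof.* We build the ring network. In each round we pose the queries and then repeat the following $L-1$ times: find an open section by Lemma 3, and bypass it.

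Suppose the algorithm reports a negative cycle. If this happens while the queries are being posed, the cycle would also be present after the remaining query arcs were inserted. In either case Lemma 2 shows that no section is open. At most $L-1$ sections have been bypassed, so some query is a hit.

Suppose no cycle is reported. Each bypassed section was open when it was found, so its query is a miss. By Lemma 2 the one remaining section is open, so its query is also a miss. We select this section and close the round.

The initial copies take $O(Lg)$ insertions. Each round takes $O(Lt+L+g)$ insertions and $O(L\log L)$ comparisons. Section 4.3 accounts for the fractional case. □

We call one execution of this procedure a *run*. Distinct runs use independent instances of the algorithm.

### 5.1. Matrix-vector products

We cut the matrix into small pieces and discard a row once its output bit is known, as in [9, 17].

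**Theorem 2.** *Assume the OMv conjecture, and let $\epsilon>0$.*

(i) *For $0<\beta\le1/3$, no certifying algorithm for floating-point lengths with exponents at most $m^\beta$ runs in $O(m^{1+\beta-\epsilon})$ time.*

(ii) *No certifying algorithm for fractional lengths runs in $O(m^{4/3-\epsilon})$ time.*

*Proof.* Suppose that such an algorithm exists. We may assume that $\epsilon<\beta$ in case (i) and $\epsilon<1/3$ in case (ii). Let $\gamma=\beta-\epsilon/2$ in case (i) and $\gamma=1/3$ in case (ii). In both cases the algorithm runs in $O(m^{1+\gamma-\epsilon/2})$ time, and this exponent exceeds one.

Given an $n\times n$ matrix $M$, set
$$b=\lceil n^{\gamma/(1+\gamma)}\rceil,\qquad K=b,\qquad L=\lceil n/b^3\rceil .$$
Since $\gamma\le1/3$, we have $L=\Omega(b)$.

Cut $M$ into $b\times b$ submatrices, padding with zeros. View each submatrix as a block with an arc from row $x$ to column $y$ whenever $M_{xy}=1$. Divide the blocks into groups of $L$, adding empty blocks if necessary. There are $O(n^2/(b^2L))=O(nb)$ groups. We keep one run for each group.

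To multiply by a vector $v$, let $U$ be the set of all rows, and process the groups one after another.

1. Give the run of the group one round. The query to a block consists of its rows in $U$ and its columns $y$ with $v_y=1$.
2. If the run reports a hit, examine all entries of the group. Remove from $U$ every row $x$ for which the group has an entry $M_{xy}=1$ with $v_y=1$.
3. If the run has stopped or has completed $K$ rounds, start a new run for this group.

At the end, $U$ is exactly the set of rows in which $Mv$ is zero.

We have $g=O(b^2)$ and $t\le2b$. Also $K^2L=Lb^2$ and $\log L=O(b)$. For both kinds of lengths, Lemma 4 therefore lets us take
$$m=\Theta(Lb^2)=\Theta(n^{1/(1+\gamma)}).$$
In case (i) the exponents are $O(b\log L)=O(m^\gamma\log m)$, which is at most $m^\beta$ for large $n$.

A run, together with the examination of its group after a hit, takes $O(m^{1+\gamma-\epsilon/2})=O(n^{1-\eta})$ expected time, where $\eta=\epsilon/(2+2\gamma)$.

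It remains to count the runs. Each hit reveals a new 1 in one of the $n$ products, so at most $n^2$ runs end with a hit. Each group has at most $n/K+1$ other runs, which gives $O(n^2)$ in total. The expected total time is thus $\tilde O(n^{3-\eta})$, allowing a logarithmic factor for keeping the memories of the runs apart. Stopping after three times this bound gives error probability at most $1/3$. This contradicts the conjecture. □

### 5.2. Short cycles and cliques

The exponent $4/3$ also follows from the $k$-cycle hypothesis.

**Theorem 3.** *Suppose a certifying algorithm for floating-point lengths, or one for fractional lengths, runs in $O(m^\alpha)$ time, where $\alpha\ge1$. Then for every fixed $k$, a directed $k$-cycle in a graph of size $g$ can be detected with bounded error in $\tilde O(g^{3\alpha/2})$ time. Under the $k$-cycle hypothesis, $\alpha\ge4/3$.*

*Proof.* We use color coding [2]. Color the vertices randomly with $0,\dots,k-1$, and keep only the arcs from color $j$ to color $j+1\bmod k$. A fixed $k$-cycle survives with probability at least $k^{-k}$, so a constant number of trials suffices.

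Split each vertex $v$ of color $0$ into $v'$, which keeps the outgoing arcs, and $v''$, which keeps the incoming arcs. Call the resulting graph $\Gamma$. A $k$-cycle has survived if and only if one of the at most $g$ queries $(\{v'\},\{v''\})$ is a hit.

Let $L=K=\lceil\sqrt g\,\rceil$, and let all $L$ blocks equal $\Gamma$. Distribute the queries over the $K$ rounds, padding with empty queries. One run decides whether there is a hit. By Lemma 4 it uses $m=O(g^{3/2})$ operations for either kind of lengths. □

A larger exponent is possible if the $L$ blocks are different hard instances. We obtain such blocks from the reduction of cliques to cycles due to Lincoln et al. [12].

**Theorem 4.** *Suppose a certifying algorithm for floating-point lengths runs in $O(m^\alpha)$ time, where $\alpha\ge1$. Then for every fixed odd $k\ge3$, a $k$-clique in an $n$-vertex graph can be detected in $O(n^{\alpha(2k/3+1)})$ expected time.*

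*Proof.* Write $k=2h+1$, and let $s=\lceil n^{2k/(3k+1)}\rceil$. Partition the vertices into $\lceil n/s\rceil$ classes of at most $s$ vertices each. We make one block for each $k$-tuple $(X_1,\dots,X_k)$ of classes, with repetitions allowed. Indices of the $X_j$ are taken modulo $k$.

The block has layers $0,\dots,k$, where layer $j$ is a copy of $X_{j+1}\times\dots\times X_{j+h}$. There is an arc from $(v_{j+1},\dots,v_{j+h})$ in layer $j$ to $(v_{j+2},\dots,v_{j+h+1})$ in layer $j+1$ if these $h+1$ vertices are pairwise adjacent. For each tuple in layer $0$, we ask whether it reaches the same tuple in layer $k$.

A hit corresponds to a cyclic sequence $v_1,\dots,v_k$ with $v_j\in X_j$ in which any $h+1$ consecutive vertices are pairwise adjacent. Any two of $2h+1$ cyclic positions are at distance at most $h$. So the block has a hit exactly when there is a $k$-clique with $v_j\in X_j$ for all $j$.

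Each block has size $O(s^{h+1})$ and at most $K=s^h$ queries. The number of blocks is $L=\lceil n/s\rceil^k$. Both $s^{h+1}$ and $L$ are $O(n^{k(k+1)/(3k+1)})$. By Lemma 4, a single run suffices, with
$$m=O\big(n^{2k(k+1)/(3k+1)}\big)=O\big(n^{2k/3+4/9}\big).$$
The run takes $\tilde O(m^\alpha)$ expected time, which is within the stated bound. □

If $\alpha<3/2$, the exponent in Theorem 4 is less than $k$ for large $k$. The reduction uses no matrix multiplication, so we obtain the following.

**Corollary 1.** *Under the combinatorial clique hypothesis, no combinatorial certifying algorithm for floating-point lengths runs in $O(m^{3/2-\epsilon})$ time for any $\epsilon>0$.*

*Remark 1.* An almost linear certifying algorithm for floating-point lengths, combinatorial or not, would detect $k$-cliques in $n^{2k/3+O(1)}$ time. The algorithm of Nešetřil and Poljak [13] reaches this bound only if the matrix multiplication exponent is two.

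*Remark 2.* The hard sequences are easy to check after the fact, and no long numbers are needed to do so. The arcs that close a round identify the selected section. By Lemma 2, one search in that block confirms that the round created no negative cycle. These searches take $O(Kg)=O(m)$ time in total. The online algorithm works harder because it does not know which section will be selected.

## 6. Detection without labels

If an algorithm shows no labels, we cannot tell which open section it relies on. We can still make it find an open section when there is only one.

The input to the *missing pair problem* consists of $g$ blocks, each of size at most $g$, and $g$ rounds. Every query is a single pair of vertices. It is promised that each round has exactly one miss, and the goal is to find the miss of every round.

The input has size $O(g^2)$, and one search per query solves the problem in $O(g^3)$ time. We know of no almost linear algorithm for it.

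**Theorem 5.** *Suppose a detection algorithm for floating-point lengths takes at most $T(m)$ expected time on every fixed sequence of at most $m$ insertions that creates no negative cycle. Then the missing pair problem can be solved in $O(T(m))+\tilde O(m)$ expected time, where $m=O(g^2)$. This holds on the word RAM. It also holds if both algorithms run on a RAM with unit-cost real arithmetic.*

*Proof.* Build the ring network with $L=K=g$. In each round, pose the queries and let $I$ be the set of all sections. We maintain the invariant that $I$ contains the miss and that exactly the sections outside $I$ have been bypassed.

While $|I|>1$, split $I$ into nearly equal parts $I_0$ and $I_1$. *Trial $x$* inserts the bypasses of $I_{1-x}$. By Lemma 2, trial $x$ creates no negative cycle exactly when $I_x$ contains the miss. Call this trial *good*.

We have no bound on the time of the other trial, so we run the two against each other. For $\tau=1,2,4,\dots$, execute each trial for at most $\tau$ steps, starting from the same memory state and using the same random bits. After each attempt, undo its writes from a log, as in [1]. Stop when a trial $x$ finishes without reporting a cycle. Keep its memory state and set $I=I_x$.

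The algorithm never errs, so the trial we keep is the good one. The time spent is at most a constant times the time of the good trial. When $|I|=1$, we have found the miss. We select its section and close the round.

The insertions we keep depend only on the input and not on the random bits. They create no negative cycle. Each section is bypassed at most once per round, so there are $O(g^2)$ of them. The computation we keep is exactly an execution of the algorithm on this fixed sequence, and its expected time is at most $T(m)$.

In the unit-cost model, the lengths can be generated with $\tilde O(m)$ additions and subtractions. The rest of the argument is unchanged. □

Theorem 5 needs neither comparisons nor an adaptive adversary. If the missing pair problem requires $g^{3-o(1)}$ time on the word RAM, then detection with floating-point lengths requires $m^{3/2-o(1)}$ time on that machine. In the unit-cost model, a common extension of [5] and [8] would solve the missing pair problem in almost linear time.

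## 7. Concluding remarks

Under standard conjectures, a feasible labeling of a growing network cannot be maintained in almost linear time on the word RAM against an adaptive adversary, if the lengths are floating-point numbers or fractions. This is so even if the labeling is implicit and is used only for comparisons. The cause is the number of scales that such lengths provide. Each new scale lets the adversary reuse all but one block of the network.

Two questions remain. The first is whether detection alone is hard under a standard conjecture. Solutions of the missing pair problem can be verified in linear time, and this appears to be an obstacle to reducing the usual hard problems to it.

The second is the true exponent. For sparse networks with real lengths we know of no online algorithm that uses $O(m^{2-\epsilon})$ arithmetic operations. By Theorem 1, such an algorithm could not store a feasible labeling explicitly.
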